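# THE OPTIMAL ERROR OF PENALTY CONVEXIFICATION FOR TOTAL VARIATION DENOISING WITH RICIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Zeng make the total variation MAP model for Rician noise convex by adding a penalty that attracts the solution to the data. In this paper, we determine how accurate a denoising model of this kind can be. The images have $N\times N$ pixels, bounded intensity and bounded normalized total variation, and the noise level is fixed. Over all pointwise attracting penalties that make the fidelity convex, and all regularization parameters, the least worst-case mean squared error of the minimizer has exact order $(N\log N)^{-2/5}$. An explicit strictly convex model attains this order. With a suitable parameter, global minimizers of the non-convex MAP model have error $O(N^{-1/2}(\log N)^{3/4})$, so every convexification of this kind loses a power of $N$. The original penalty has an error that does not tend to zero on dark constant images, with or without blur and bias correction.

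**Key words.** Convexity, lower bound, mean squared error, Rician noise, total variation.

**AMS subject classifications.** 49Q20, 62G20, 68U10, 94A08

## 1. Introduction

Magnitude images in Magnetic Resonance Imaging (MRI) carry Rician noise, which is nearly Gaussian in bright regions and far from Gaussian in dark ones [11]. Its negative log-likelihood is not convex, so it is often modified before it is used in a variational model. We ask how much accuracy such a modification must cost.

To state the problem, let $N$ be a power of two and divide $\Omega=(0,N)^2$ into unit pixels. The image $u\ge0$ and the data $f$ are constant on each pixel, and

$$f=\sqrt{(Au+\eta_1)^2+\eta_2^2}. \tag{1.1}$$

Here $\eta_1,\eta_2$ are Gaussian white noises, independent of each other and from pixel to pixel. We measure intensities in units of their standard deviation, so $\sigma=1$. The blur $A$ is the identity except in Section 5.

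In [10], Getreuer, Tong and Vese combined the total variation (TV) of [16] with the maximum a posteriori (MAP) fidelity

$$L(s,y)=\tfrac12s^2-\log I_0(sy),$$

and also gave a convex approximation. In [7], Chen and Zeng kept $L$ and added a penalty $\Pi$, as had been done for multiplicative noise in [8]. Their model has the form

$$\inf_{v\in BV(\Omega),\ v\ge0}\ J(v):=\int_\Omega\big[L(v,f)+\Pi(v,f)\big]dx+\gamma\,\mathrm{TV}(v),\qquad\gamma>0, \tag{1.2}$$

with $\Pi(s,y)=M(\sqrt s-\sqrt y)^2$. It is strictly convex when $M\ge M_0\approx0.9366$. The model was developed further in [6]. In [15], Martín, Schiavi and Segura de León analyzed the non-convex model $\Pi=0$ and found numerically that it performs better than the convexified ones. This leaves open whether a better penalty would remove the loss. We consider the following class.

**Definition 1.1.** A Borel function $\Pi:[0,\infty)\times(0,\infty)\to[0,\infty]$ is an *attracting penalty* if, for every $y$, the function $\Pi(\cdot,y)$ is continuous, finite on $(0,\infty)$, zero at $y$, nonincreasing on $[0,y]$ and nondecreasing on $[y,\infty)$. It is *convexifying* if, in addition, $L(\cdot,y)+\Pi(\cdot,y)$ is convex for every $y$.

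Multiples of $|s-y|^p$ with $p>0$, of the squared Hellinger distance and of both Kullback–Leibler divergences are attracting. No growth condition is imposed, and $\Pi$ may depend on $N$.

Fix $K,V>0$. Let $\mathcal U_N$ be the set of images with $0\le u\le K$ and $\mathrm{TV}(u)\le VN$. After rescaling to the unit square, these have total variation at most $V$. For any measurable choice of a global minimizer $\hat u$ of (1.2), put

$$\mathcal R_N(\Pi,\gamma)=\sup_{u\in\mathcal U_N}\mathbb E\,N^{-2}\|\hat u-u\|_2^2 .$$

Our main result (Theorems 3.4 and 4.2) is that, as $N\to\infty$,

$$\inf_{\Pi\text{ convexifying}}\ \inf_{\gamma>0}\ \mathcal R_N(\Pi,\gamma)\asymp(N\log N)^{-2/5}. \tag{1.3}$$

For the non-convex model, Theorem 4.3 gives

$$\inf_{\gamma>0}\mathcal R_N(0,\gamma)\le CN^{-1/2}(\log N)^{3/4}. \tag{1.4}$$

The penalty of [7] has error bounded away from zero (Proposition 5.1). Thus it can be improved by a power of $N$, but no convexifying penalty recovers the accuracy of the MAP model. These are asymptotic, worst-case statements about the minimizer itself, without post-processing. The total variation is the continuous isotropic one used in the analysis of [7].

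The following heuristic explains the exponent. At a low level $b$, an attracting penalty can push the solution down only where $f\le b$, which is a fraction $b^2$ of the pixels. A single pixel transmits a force of at most $4\gamma$, and the upward forces must be balanced. So the average effective force has size at most $\gamma b^2$. Changing the intensity from $0$ to $2b$ changes it by at most about $\gamma b^4\log(1/b)$. Stripes of width about $bN$ belong to $\mathcal U_N$, and preserving them needs a force $\gamma/(bN)$. Hence $b^5\log(1/b)\gtrsim1/N$. The difficulty is that an arbitrary penalty creates small islands, whose effect can be much larger than the difference to be detected.

We know of no earlier lower bound over penalties for this model. For Gaussian noise and the quadratic fidelity, upper bounds for TV denoising are given in [12], and lower bounds valid for every parameter in [18]. Barriers for all convex regularizers in linear regression appear in [4], and the bias of MR magnitude estimators is studied in [17]. Our proofs use level sets [5], the classical density estimate for perimeter minimizers [14], and the comparison of block energies under two boundary conditions, which comes from the random field Ising model [1, 13]. The upper bounds follow the usual energy comparison, as in [12].

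Section 2 collects the tools. Section 3 proves the lower bound. Section 4 constructs an optimal penalty and treats the non-convex model. Section 5 examines the original penalty, allowing blur, and Section 6 concludes.

## 2. Review of Total Variation and Rician Noise

We write $\mathrm{Per}(S;O)$ for the perimeter of $S$ in an open set $O$, and $\mathrm{Per}(S)=\mathrm{Per}(S;\Omega)$. The coarea formula states that $\mathrm{TV}(v)=\int\mathrm{Per}(\{v>t\})dt$. There is $\kappa\in(0,1]$ such that

$$\mathrm{Per}(S;O)\ge\kappa\min(|S\cap O|,|O\setminus S|)^{1/2} \tag{2.1}$$

for all rectangles $O$ with side ratio at most two. See [2, 14] for these facts, and for traces and slicing.

At intensity $\theta$, an observation has density

$$p_\theta(y)=y\,e^{-(y^2+\theta^2)/2}I_0(\theta y),$$

and we use $\mathbb P_\theta,\mathbb E_\theta$ for this law. For $t\ge0$ we have $\mathbb P_\theta(f\ge\theta+t)\le e^{-t^2/2}$, with equality if $\theta=0$. The ratio $B=I_1/I_0$ satisfies [3]

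$$0<B'(t)\le1,\qquad \frac{t}{1+\sqrt{1+t^2}}\le B(t)<1\qquad(t\ge0).$$

Since $\partial_sL=s-yB(sy)$, the fidelity $L+\Pi$ is strictly increasing in $s\ge y$ for every attracting $\Pi$. Hence minimizers of (1.2) exist by the direct method, and all of them satisfy $\hat u\le\max f$.

We also use Bernstein's inequality for martingales [9]. If martingale differences $d_i$ are bounded by $8$ and their conditional variances sum to at most $v$, then

$$\Big|\sum d_i\Big|\le C\big(\sqrt{v\log N}+\log N\big)\quad\text{with probability at least }1-N^{-5}. \tag{2.2}$$

The first lemma is standard [5]. We recall the argument because our fidelity need not be smooth.

**Lemma 2.1.** *Let $\Pi$ be convexifying, and let $\psi(s,y)$ be the right derivative of $L+\Pi$ in $s$. For every $s>0$, the set $\{\hat u>s\}$ minimizes $H_s(S)=\gamma\,\mathrm{Per}(S)+\int_S\psi(s,f)dx$.*

*Proof.* Put $T=\max f$. The case $s\ge T$ is trivial. For $0\le v\le T$, the coarea formula gives

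$$J(v)-J(T)=\int_0^T\big[H_t(\{v>t\})-H_t(\Omega)\big]dt .$$

The perimeter is submodular and $\psi$ is nondecreasing in $t$, so the smallest minimizers $S_t$ of $H_t$ decrease with $t$. They satisfy $\gamma\,\mathrm{Per}(S_t)\le\int_\Omega\psi(T,f)dx$. Thus, for almost every $t$, they are the level sets of one $BV$ function. Comparing $\hat u$ with it shows that $\{\hat u>t\}$ minimizes $H_t$ for almost every $t$. Now let $t\downarrow s$, and use lower semicontinuity of the perimeter and right continuity of $\psi$. □

For a function $\xi$ that is constant on pixels, write $\xi(R)=\int_R\xi\,dx$ and

$$\|\xi\|_*=2\sum_{k=1,2,4,\dots,N}\frac1k\max_R|\xi(R)|,$$

where $R$ runs over the dyadic squares of side $k$. There are fewer than $2N^2$ dyadic squares in all. We denote the mean of $v$ over $\Omega$ by $\langle v\rangle$.

**Lemma 2.2.** *For $v\in BV(\Omega)$, we have $|\int_\Omega\xi\,(v-\langle v\rangle)dx|\le\|\xi\|_*\mathrm{TV}(v)$.*

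*Proof.* Let $v_k$ be the average of $v$ on each dyadic square of side $k$. The Poincaré inequality gives $\|v_k-v_{2k}\|_1\le\|v-v_{2k}\|_1\le2k\,\mathrm{TV}(v)$. Hence

$$\Big|\int_\Omega\xi\,(v_k-v_{2k})dx\Big|\le\frac2k\max_R|\xi(R)|\,\mathrm{TV}(v).$$

Sum over $k<N$, noting that $\int\xi v=\int\xi v_1$ and $v_N=\langle v\rangle$. □

## 3. A Lower Bound for Convex Rician Denoising Models

Fix a convexifying penalty and $\gamma>0$. Set

$$b=c_*(N\log N)^{-1/5},\qquad\Lambda=\log(1/b),$$

where $c_*>0$ will be chosen in terms of $V$. In this section, $c$ and $C$ denote positive absolute constants. We take $N$ large in terms of $K,V,c_*$, and never in terms of $\Pi$ or $\gamma$.

Define

$$h(y)=\psi(b,y)/\gamma,\qquad g=h(f),\qquad q(y)=\min(|h(y)|,4).$$

We write $g_i$ and $q_i$ for the values of $g$ and $q(f)$ on pixel $i$. By Lemma 2.1, the set $E=\{\hat u>b\}$ minimizes

$$\mathcal F(S)=\mathrm{Per}(S)+\int_Sg^+dx+\int_{\Omega\setminus S}g^-dx,$$

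in which every term is nonnegative.

Since $\Pi$ is attracting, $\psi(s,y)\le s-yB(sy)$ for $s<y$. By convexity, $\psi(b,y)\le\psi(1,y)$. As $3B(3)>2$, it follows that

$$h(y)\le b/\gamma\quad(y>b),\qquad\qquad h(y)\le-1/\gamma\quad(y\ge3). \tag{3.1}$$

These are the only properties of $h$ that we use.

### 3.1. The black image

We first show that accuracy on $u=0$ forces $q$ to be small on average. Let $\epsilon_0=\frac14e^{-9/2}$.

**Lemma 3.1.** *If $\mathbb E|E|\le\epsilon_0N^2$ for the image $u=0$, then $\mathbb E_0q(f)\le Cb^2$.*

*Proof.* Suppose that $\gamma\le1/8$. A pixel with $f_i\ge3$ then has $g_i\le-8$. Adding it to $E$ costs at most $4$ in perimeter, so at least half of it already lies in $E$. This gives $\mathbb E|E|\ge2\epsilon_0N^2$, a contradiction. Hence $\gamma>1/8$.

Put $\tilde q(y)=\min(h^-(y),1)\mathbf 1_{\{y>b\}}$ and $m=\mathbb E_0\tilde q(f)$. By (3.1),

$$m\ge e^{-9/2}\min(1,1/\gamma)\ge c/\gamma. \tag{3.2}$$

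Let $D$ be the union of the closed pixels with $f\le b$, and let $O=\Omega\setminus D$. Then $\mathbb E|D|\le b^2N^2/2$. Comparing $E$ with $E\cup O$ and using (3.1), we get

$$\mathrm{Per}(E;O)+\int_{O\setminus E}g^-dx\le4|D|+bN^2/\gamma .$$

Therefore $\tilde E=E\cap O$ satisfies

$$X:=\mathrm{Per}(\tilde E)+\int_{\Omega\setminus\tilde E}\tilde q(f)dx\le8|D|+bN^2/\gamma. \tag{3.3}$$

We claim that $m\le Cb^2$. Let $k=\lceil16/m\rceil\le17/m$. If $k>N$, then $m\le17/N\le b^2$. Otherwise, cut from the pixel rows at least $N^2/(2k)$ disjoint rectangles of size $k\times1$. Call a rectangle *loaded* if $\tilde q(f)$ has integral at least $1$ on it. This integral has mean at least $16$ and variance at most its mean. By Chebyshev's inequality, each rectangle is loaded with probability at least $0.9$.

Almost every horizontal segment across a loaded rectangle lies in $\tilde E$, misses $\tilde E$, or contains a jump of $\mathbf 1_{\tilde E}$. In the last two cases it contributes at least $1$ to the sliced integral that bounds $X$ from below. Thus

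$$X\ge\#\{\text{loaded rectangles}\}-|E|/k,\qquad\mathbb EX\ge(0.45-\epsilon_0)N^2/k\ge cmN^2 .$$

With (3.2) and (3.3), this gives $m\le C(b^2+bm)$. The claim follows because $b$ is small.

Finally, $q\le4\cdot\mathbf 1_{\{y\le b\}}+4\tilde q+b/\gamma$, and $1/\gamma\le Cb^2$ by (3.2). □

**Lemma 3.2.** *If $\mathbb E_0q(f)\le Cb^2$, then*

$$\int_0^\infty q\,|p_{2b}-p_0|\,dy\le Cb^4\Lambda .$$

*In particular, $\mathbb E_{2b}q(f)\le Cb^2$.*

*Proof.* Put $Y=4\sqrt\Lambda$. We have $p_{2b}/p_0=e^{-2b^2}I_0(2by)$ and $1\le I_0(t)\le e^{t^2/4}$. Hence $|p_{2b}-p_0|\le Cb^2\Lambda\,p_0$ on $[0,Y]$. Both laws give $(Y,\infty)$ mass at most $e^{-(Y-2b)^2/2}\le b^4$, and $q\le4$. □

### 3.2. The structure of the level set

The next proposition is the main step. It shows that, apart from a set of small area, $E$ has a short boundary.

**Proposition 3.3.** *Suppose that $\mathbb E_0q(f)\le Cb^2$ and that $u$ takes only the values $0$ and $2b$. With probability at least $1/2$, there is a set $Z\subset\Omega$ such that*

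$$\mathrm{Per}(Z)\le CN^2b^4\Lambda,\qquad|E\,\triangle\,Z|\le CN^2b^2\Lambda .$$

*Proof.* By Lemma 3.2, all the independent variables $q_i$ have mean at most $p:=C_1b^2$, for an absolute constant $C_1$. Put $\epsilon=\kappa^2/64$. Let $\ell$ be the largest power of two with $\ell\le\epsilon/(50p)$. Then $\ell\asymp b^{-2}$ and $\ell=o(N)$.

*Step 1: a density estimate.* Call pixel $i$ *quiet* if

$$\sum_{|j-i|_\infty\le k}q_j\le\epsilon k\qquad\text{for }k=1,2,4,\dots,\ell,$$

and *loud* otherwise. The sum has mean at most $9k^2p\le\epsilon k/2$ and variance at most $36k^2p$. By Chebyshev's inequality and a union bound over $k$,

$$\mathbb P(i\text{ is loud})\le Cb^2\Lambda. \tag{3.4}$$

Let $x$ be interior to a quiet pixel, and put $R_r=\Omega\cap(x+(-r,r)^2)$. Let $S$ be $E$ or $\Omega\setminus E$. We claim that

$$x\text{ is a point of density one of }S\quad\Longrightarrow\quad|S\cap R_\ell|\ge\epsilon\ell^2. \tag{3.5}$$

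Replacing $g$ by $-g$ exchanges the two cases, so take $S=E$. For $r\le\ell$, form a competitor by removing $R_r$ from $E$ and then adding the intersections of $R_r$ with the pixels where $g_j<-4$.

The intersection of any pixel with $R_r$ is a rectangle with sides at most $t=\min(1,2r)$. If $g_j<-4$, it costs at most $4t=q_jt$ in perimeter. Otherwise it costs at most $q_jt$ in the integral terms. Minimality and quietness therefore give

$$\mathrm{Per}(E)\le\mathrm{Per}(E\setminus R_r)+2\epsilon r .$$

Here we use $k=1$ if $r\le1$, and the power of two $k\in[r,2r)$ if $r>1$.

The function $a(r)=|E\cap R_r|$ is Lipschitz. For almost every $r$,

$$\mathrm{Per}(E\cap R_r)+\mathrm{Per}(E\setminus R_r)=\mathrm{Per}(E)+2a'(r).$$

By (2.1), we obtain $\kappa\sqrt{a(r)}\le2a'(r)+2\epsilon r$. Since $\kappa=8\sqrt\epsilon$, this implies $a'(r)\ge3\epsilon r$ wherever $a(r)>\epsilon r^2$. Thus $a(r)-\epsilon r^2$ increases while it is positive. It is positive for small $r$, which proves (3.5).

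*Step 2: blocks.* Call the open dyadic squares of side $\ell$ *blocks*. For a block $Q$, let $Q^*\subset\Omega$ be the open rectangle formed by $Q$ and the blocks that touch it. We say that $Q$ has *type 0* if $|E\cap Q^*|<\epsilon\ell^2$, has *type 1* if $|Q^*\setminus E|<\epsilon\ell^2$, and is *mixed* otherwise.

Adjacent blocks cannot have types $0$ and $1$. By (3.5), in a block of type $j$ we have $\mathbf 1_E=j$ almost everywhere on each quiet pixel. Let $Z$ be the union of the blocks of type $1$, and let $n$ be the number of mixed blocks. Then

$$\mathrm{Per}(Z)\le4\ell n,\qquad|E\,\triangle\,Z|\le\ell^2n+\#\{\text{loud pixels}\}. \tag{3.6}$$

It remains to bound $n$.

*Step 3: block energies.* For $j=0,1$, define

$$\mathcal F_Q(S)=\mathrm{Per}(S;Q)+\int_{S\cap Q}g^+dx+\int_{Q\setminus S}g^-dx,$$

$$\Phi_Q^j=\inf_S\Big\{\mathcal F_Q(S)+\int_{\partial Q}|\mathbf 1_S-j|\,d\mathcal H^1\Big\},$$

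where the last integral uses the inner trace. These quantities have three properties.

(a) $\mathcal F(E)\le\sum_Q\Phi_Q^j$ for $j=0,1$. This follows by gluing competitors from the different blocks.

(b) Replacing one value $g_i$ by $0$ lowers $\Phi^j_Q$ by an amount in $[0,q_i]$. Indeed, a competitor for the modified problem can either pay at most $|g_i|$, or add or remove that pixel at a cost of at most $4$. Applying this to every pixel gives $0\le\Phi_Q^j\le\sum_{i\subset Q}q_i$.

(c) If $Q$ has type $j$, then $\mathcal F_Q(E)\ge\Phi_Q^j-2n_Q$, where $n_Q$ counts the loud pixels of $Q$ that touch $\partial Q$. This holds because the trace of $\mathbf 1_E$ equals $j$ along the quiet pixels.

By (2.2), with probability $1-o(1)$ every block satisfies $\sum_{i\subset Q}q_i\le2p\ell^2$. We work on this event, on which (b) gives $\Phi_Q^j\le\epsilon\ell/25$.

Let $U$ be the union of the sets $Q^*$ over the mixed blocks. It contains at most $9n$ blocks, and each point lies in at most nine of the sets $Q^*$. By (2.1), $\mathrm{Per}(E;U)\ge\frac89\epsilon\ell n$. Put $j_Q=1$ if $Q\subset Z$, and $j_Q=0$ otherwise. Applying (c) outside $U$, we find

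$$\mathcal F(E)\ge\frac89\epsilon\ell n+\sum_{Q\not\subset U}\big(\Phi_Q^{j_Q}-2n_Q\big)\ge\frac\epsilon2\ell n+\sum_Q\Phi_Q^{j_Q}-2\sum_Qn_Q .$$

Let $G_Q=\Phi_Q^1-\Phi_Q^0$ and $\tau=|Z|/N^2$. Averaging the two inequalities in (a) with weights $1-\tau$ and $\tau$ gives $\mathcal F(E)\le\sum_Q\Phi_Q^0+\tau\sum_QG_Q$. Consequently,

$$\frac\epsilon2\ell n\le2\sum_Qn_Q-\sum_QG_Q\,(j_Q-\tau). \tag{3.7}$$

*Step 4: the last sum in (3.7).* Each $G_Q$ is the same function of the data in its block. Let $\bar G$ be its expectation when $u=0$. We have no useful estimate of $\bar G$, but it cancels, because $\sum_Q(j_Q-\tau)=0$.

By (b), for each pixel $i\subset Q$ we can write

$$G_Q=G_Q^{(i)}+r_i,\qquad G_Q^{(i)}\text{ does not depend on }f_i,\qquad|r_i|\le q_i. \tag{3.8}$$

Change the laws of the pixels from $p_0$ to $p_{2b}$ one at a time. Then (3.8) and Lemma 3.2 give

$$|\mathbb EG_Q-\bar G|\le C\ell^2b^4\Lambda. \tag{3.9}$$

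Next, let $\xi=(G_Q-\mathbb EG_Q)/\ell^2$ on each block $Q$. Let $R$ be a dyadic square of side $k\ge\ell$, and reveal its pixels one at a time. By (3.8), the Doob martingale of $\xi(R)$ has differences bounded by $8$ and conditional variances at most $\mathbb Eq_i^2\le4p$. By (2.2), with probability $1-o(1)$ all such squares satisfy

$$|\xi(R)|\le C\big(kb\sqrt{\log N}+\log N\big).$$

The terms of $\|\xi\|_*$ with $k<\ell$ form a geometric series bounded by the term $k=\ell$. Hence

$$\|\xi\|_*\le C\big(b(\log N)^{3/2}+\ell^{-1}\log N\big)=o(1).$$

Lemma 2.2, (3.6) and (3.9) now yield

$$\Big|\sum_QG_Q(j_Q-\tau)\Big|\le CN^2b^4\Lambda+\Big|\int_\Omega\xi\,(\mathbf 1_Z-\tau)dx\Big|\le CN^2b^4\Lambda+o(1)\,\ell n .$$

Substituting into (3.7), we get $\ell n\le C\big(\sum_Qn_Q+N^2b^4\Lambda\big)$.

By (3.4), the expected number of loud pixels is at most $CN^2b^2\Lambda$, and

$$\mathbb E\sum_Qn_Q\le\frac{4N^2}{\ell}\,Cb^2\Lambda\le CN^2b^4\Lambda .$$

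By Markov's inequality, both bounds hold with larger constants with probability at least $3/4$. Together with (3.6) and $\ell\asymp b^{-2}$, this proves the proposition. □

### 3.3. The lower bound

Two explicit images suffice to defeat every model.

**Theorem 3.4.** *There are $c_V>0$ and $N_0=N_0(K,V)$ such that, for every power of two $N\ge N_0$, every convexifying penalty $\Pi$ and every $\gamma>0$,*

$$\mathcal R_N(\Pi,\gamma)\ge c_V\,(N\log N)^{-2/5}.$$

*The bound holds for the black image or for one striped image that does not depend on $\Pi$ or $\gamma$.*

*Proof.* If $\mathbb E|E|>\epsilon_0N^2$ for $u=0$, then the error on that image is at least $\epsilon_0b^2$. Otherwise, Lemma 3.1 shows that Proposition 3.3 applies.

Let $W$ be the smallest power of two with $W\ge2bN/V$. For large $N$, we have $W\le4bN/V\le N/2$. Let $\chi=\pm1$ on alternating vertical stripes of width $W$, and put $u=b(1+\chi)$. Then $u\le K$ and $\mathrm{TV}(u)\le2bN^2/W\le VN$, so $u\in\mathcal U_N$.

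The primitive $\int_0^{x_1}\chi$ is bounded by $W$ and vanishes at $x_1=0$ and $x_1=N$. Integrating by parts, the set $Z$ of Proposition 3.3 satisfies

$$\Big|\int_Z\chi\,dx\Big|\le W\,\mathrm{Per}(Z)\le\frac CV\,N^3b^5\Lambda\le\frac{Cc_*^5}V\,N^2 .$$

Choose $c_*$ so that the right side is at most $N^2/8$. With probability at least $1/2$,

$$|E\,\triangle\,\{\chi=1\}|=\frac{N^2}2-\int_E\chi\,dx\ge\frac{3N^2}8-|E\,\triangle\,Z|\ge\frac{N^2}4 .$$

On this symmetric difference, $|\hat u-u|\ge b$. Thus the error is at least $b^2/8$. □

## 4. An Optimal Penalty and the Non-convex Model

In this section, constants may depend on $K$ and $V$, and $N$ is large. Put $T=4\sqrt{\log N}$. The event $\max f>T$ has probability $O(N^{-2})$. Moreover, $|\hat u-u|\le K+\max f$ and $\mathbb E(K+\max f)^4\le C(\log N)^2$. By the Cauchy–Schwarz inequality, any event of probability $O(N^{-2})$ contributes only $O(N^{-1}\log N)$ to the error. We discard such events, and in particular assume that $\hat u,f\le T$.

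Both upper bounds rest on one lemma.

**Lemma 4.1.** *Let $\phi$ be a Borel function with $|\phi(s,y)|\le C(1+s^2+y^2)$. Put $\Psi(s,y)=\int_0^s\phi(t,y)dt$ and $\xi_s=\phi(s,f)-\mathbb E\phi(s,f)$. Suppose that the data satisfy*

$$\|\xi_s\|_*\le\lambda,\qquad|\xi_s(\Omega)|\le\lambda N/T\qquad(0\le s\le T). \tag{4.1}$$

*If $v,w\in BV(\Omega)$ take values in $[0,T]$ and*

$$\int_\Omega\Psi(v,f)dx+\lambda\mathrm{TV}(v)\le\int_\Omega\Psi(w,f)dx+\lambda\mathrm{TV}(w)+e,$$

*then*

$$\int_\Omega\int_{w(x)}^{v(x)}\mathbb E_{u(x)}\phi(s,f)\,ds\,dx\le2\lambda\mathrm{TV}(w)+\lambda N+e. \tag{4.2}$$

*Proof.* The integral $\int_\Omega[\Psi(v,f)-\Psi(w,f)]dx$ equals the left side of (4.2) plus

$$\int_0^T\int_\Omega\xi_s\big(\mathbf 1_{\{v>s\}}-\mathbf 1_{\{w>s\}}\big)dx\,ds .$$

By Lemma 2.2 and the coarea formula, this term is at least $-\lambda\mathrm{TV}(v)-\lambda\mathrm{TV}(w)-\lambda N$. □

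### 4.1. A penalty that attains the lower bound

The proof of Theorem 3.4 suggests using only the darkest and the brightest observations, in proportions of about $b^2$ each. Set

$$b=(N\log N)^{-1/5},\qquad F=2\sqrt{\log(1/b)},$$

$$\alpha(s)=\mathbb P_s(f\le b),\qquad\beta(s)=\mathbb P_s(f\ge F),\qquad r(s)=\alpha(s)/\beta(s).$$

Define

$$\phi(s,y)=\mathbf 1_{\{y\le b<s\}}-r(s)\mathbf 1_{\{s<F\le y\}},\qquad\Pi^*(s,y)=M_0(\sqrt s-\sqrt y)^2+N^2\int_y^s\phi(t,y)dt .$$

Here $M_0=\sup_{t>0}2t^{3/2}B'(t)$, which is finite by [7, Lemma 3.3].

**Theorem 4.2.** *For large $N$, the penalty $\Pi^*$ is convexifying and its model is strictly convex. There is an absolute constant $\lambda$ such that*

$$\mathcal R_N(\Pi^*,\lambda N^2)\le C(N\log N)^{-2/5}.$$

*Proof.* *Convexity.* The factor $e^{-s^2/2}$ cancels in $r(s)$. The logarithmic derivatives of the remaining numerator and denominator are averages of $yB(sy)$ over $y\le b$ and $y\ge F$, respectively. Since $yB(sy)$ increases with $y$,

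$$-(\log r)'(s)\ge FB(sF)-bB(sb)\ge0 .$$

Thus $\phi(\cdot,y)$ is nondecreasing. It is nonpositive below $y$ and nonnegative above $y$, so $\Pi^*$ is attracting. The function $\rho_0=L+M_0(\sqrt s-\sqrt y)^2$ has second derivative

$$1+y^2\big(\tfrac12M_0t^{-3/2}-B'(t)\big)\ge1,\qquad t=sy .$$

Hence the model is strictly convex.

*The mean force.* Put $\nu=bF^2/4$. For large $N$ we have $\nu T\le1$, $F>K$ and $bF\le1$. The lower bound for $B$ gives

$$-(\log r)'(s)\ge FB(bF)-b\ge\nu\qquad(s\ge b). \tag{4.3}$$

For $0\le\theta\le K$, we have $p_\theta\ge e^{-K^2/2}p_0$, so $\alpha(\theta),\beta(\theta)\ge cb^2$. Also $r\le r(0)\le1/2$. Finally, $r(b)\ge c$, because $\beta(b)\le e^{-(F-b)^2/2}\le b^2e^{bF}$.

Let $\theta_b=\max(\theta,b)$ and $\mu(s)=\mathbb E_\theta\phi(s,f)$. We claim that

$$\mu(s)(s-\theta_b)\ge c\,b^2\nu\,(s-\theta_b)^2\qquad(0\le s\le T). \tag{4.4}$$

For $s\le b$, we have $\mu(s)=-\beta(\theta)r(s)\le-cb^2$. For $s\ge F$, we have $\mu(s)=\alpha(\theta)\ge cb^2$. In both cases (4.4) follows from $\nu T\le1$.

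For $b<s<F$, we have $\mu(s)=\alpha(\theta)\big(1-r(s)/r(\theta)\big)$. If $s\ge\theta_b$, then (4.3) gives $r(s)/r(\theta)\le e^{-\nu(s-\theta_b)}$. If $s<\theta_b$, then $\theta_b=\theta$ and $r(s)/r(\theta)\ge e^{\nu(\theta-s)}$. This proves (4.4).

*The noise.* For every $s$, the field $\xi_s$ is a linear combination, with coefficients bounded by $1$, of the centered versions of $\mathbf 1_{\{f\le b\}}$ and $\mathbf 1_{\{f\ge F\}}$. Let $\zeta$ be either of these centered fields. The success probabilities are at most $b$, since $\alpha(\theta)\le b^2/2$ and $\beta(\theta)\le e^{-(F-K)^2/2}$.

A square of side $k\le\log N$ contains $30$ or more successes with probability at most $(k^2b)^{30}\le N^{-5}$. For larger squares we use (2.2). Outside an event of probability $O(N^{-2})$, every dyadic square $R$ of side $k$ therefore satisfies

$$|\zeta(R)|\le\begin{cases}30,&k\le\log N,\\ C\big(k\sqrt{b\log N}+\log N\big),&k>\log N.\end{cases}$$

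Summing over $k$ shows that (4.1) holds with an absolute constant $\lambda$.

*Conclusion.* Divide $J$ by $N^2$. Since $|\rho_0|\le CT^2$ on $[0,T]^2$, Lemma 4.1 applies with $v=\hat u$, $w=\max(u,b)$ and $e=CT^2$. As $\mathrm{TV}(w)\le VN$, inequalities (4.2) and (4.4) give

$$b^2\nu\,\|\hat u-w\|_2^2\le CN .$$

Now $b^2\nu\asymp b^3\log N=1/(Nb^2)$ and $|w-u|\le b$. Hence $N^{-2}\|\hat u-u\|_2^2\le Cb^2$. □

### 4.2. The non-convex model

We now remove the penalty altogether.

**Theorem 4.3.** *Let $\gamma=C_K(\log N)^{3/2}$, with $C_K$ sufficiently large. Then the global minimizers of the MAP model satisfy*

$$\mathcal R_N(0,\gamma)\le CN^{-1/2}(\log N)^{3/4}.$$

*Proof.* Take $\phi=\partial_sL=s-yB(sy)$. Since $0\le fB(sf)\le K+(\eta_1^2+\eta_2^2)^{1/2}$, the pixel values of $\xi_s$ are independent and sub-Gaussian, uniformly in $s$. Outside an event of probability $O(N^{-2})$, a union bound gives

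$$|\xi_s(R)|\le Ck\sqrt{\log N}$$

for every dyadic square $R$ of side $k$ and every $s$ in a grid of mesh $N^{-2}$ in $[0,T]$. Because $B'\le1$ and $f\le T$, we have $|\partial_s\xi_s|\le CT^2$. The bound thus extends to all $s\in[0,T]$, and (4.1) holds with $\lambda=\gamma$.

The integral $\int_\theta^s\mathbb E_\theta\phi(t,f)dt$ is the Kullback–Leibler divergence $\mathrm{KL}(\theta,s)$ of $p_\theta$ with respect to $p_s$. Lemma 4.1, with $v=\hat u$, $w=u$ and $e=0$, gives

$$\langle\mathrm{KL}(u,\hat u)\rangle\le CN^{-1}(\log N)^{3/2}. \tag{4.5}$$

We have $\mathbb E_\theta f^2=\theta^2+2$ and $\mathbb E_se^{tf^2}=(1-2t)^{-1}e^{ts^2/(1-2t)}$. For $|t|\le1/4$, the variational inequality for relative entropy yields

$$\mathrm{KL}(\theta,s)\ge t\,\mathbb E_\theta f^2-\log\mathbb E_se^{tf^2}\ge t(\theta^2-s^2)-4t^2(1+s^2).$$

Choosing $t=(\theta^2-s^2)/(8(1+s^2+\theta^2))$, we get

$$\mathrm{KL}(\theta,s)\ge\frac{(\theta^2-s^2)^2}{16(1+s^2+\theta^2)}\ge\frac{(s-\theta)^4}{16(1+(s-\theta)^2)} .$$

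The function $x^2/(1+x)$ is convex on $[0,\infty)$. By Jensen's inequality and (4.5), $x=\langle(\hat u-u)^2\rangle$ satisfies $x^2/(1+x)\le CN^{-1}(\log N)^{3/2}$. The theorem follows. □

**Remark 4.4.** The loss in (1.3) comes from convexity and attraction together. Theorem 4.3 drops convexity. To drop attraction instead, use the classical identity $\mathbb E_\theta f^2=\theta^2+2$ and replace $L+\Pi$ by the convex fidelity $s^3/3-(y^2-2)s$. Bernstein's inequality for sub-exponential variables gives (4.1) with $\lambda=C(\log N)^{3/2}$, and the inner integral in (4.2) is at least $|\hat u-u|^3/3$. With $\gamma=\lambda$, the error is $O(N^{-2/3}\log N)$. This fidelity pushes the solution down at a fixed fraction of dark pixels, however low the solution already is. An attracting penalty cannot do so.

## 5. The Original Penalty in Simultaneous Deblurring and Denoising

We return to the penalty of [7]. That paper suggests that other regularizers may replace TV. It also uses a bias correction, which adds a constant so that the result has the same mean as $\sqrt{(f^2-1.2)^+}$. Neither change makes the error tend to zero.

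Let $A$ be a nonnegative operator on $L^2(\Omega)$ with $A1=1$ and $\|A\|\le1$. Let $\mathcal J$ be any proper regularizer that is unchanged by adding constants. Consider

$$\inf_{v\ge0}\int_\Omega\Big[L(Av,f)+M\big(\sqrt{Av}-\sqrt f\big)^2\Big]dx+\mathcal J(v). \tag{5.1}$$

**Proposition 5.1.** *Let $M\ge0.9$ and let $u\equiv\theta\in[0,0.47]$. For every $N$, any measurable choice of a minimizer of (5.1) has mean squared error at least $(0.47-\theta)^2$. After the bias correction, the error is at least $(0.68-\theta)^2$.*

*Proof.* Put $z=A\hat u$. Compare $\hat u$ with $\hat u+t$ for $t>0$. Since $I_0$ is increasing,

$$0\le\langle z\rangle+\frac t2+M-M\Big\langle\frac{2\sqrt f}{\sqrt{z+t}+\sqrt z}\Big\rangle .$$

Letting $t\downarrow0$ gives $\langle\sqrt{f/z}\rangle\le1+\langle z\rangle/M$. With $m=\mathbb E\langle z\rangle$, Hölder's inequality then implies

$$\big(\mathbb E_\theta f^{1/3}\big)^{3/2}\le\sqrt m\,(1+m/M).$$

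The ratio $p_\theta/p_0$ is nondecreasing, so $\mathbb E_\theta\varphi(f)\ge\mathbb E_0\varphi(f)$ for nondecreasing $\varphi$. The left side is therefore at least $(2^{1/6}\Gamma(7/6))^{3/2}>1.06$. The right side is less than $1.05$ if $m\le0.47$. Hence $m>0.47$. Since $\|\hat u-\theta\|_2\ge\|z-\theta\|_2$, Jensen's inequality gives the first assertion.

The expected mean of the corrected image is at least

$$\mathbb E_0\sqrt{(f^2-1.2)^+}=e^{-0.6}\sqrt{\pi/2}>0.68 .$$

This gives the second assertion in the same way. □

## 6. Conclusion

We have determined the best worst-case denoising error of Rician TV models that are made convex by a pointwise attracting penalty. On $\mathcal U_N$, it has order $(N\log N)^{-2/5}$. This improves on the constant error of the original penalty, but it exceeds the error of the non-convex MAP model by a factor of at least $N^{1/10}$, up to logarithms. The obstruction appears on very dark images, and it says nothing about images whose intensity stays well above the noise. The sharp rate is proved only without blur, because the reduction to a single level set fails for a general operator $A$. The optimal rate over all penalties with blur remains open.
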